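# The Optimal Rate of Policy Learning with Analytic Digital Twins

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a control policy can be learned from $n$ experiments on a physical system that has a mechanistic digital twin. We consider discounted Markov decision processes on compact state and action spaces, with analytic rewards and positive analytic transition densities. We do not assume identifiability, nonsingular Fisher information, a margin condition or a unique optimal policy, and all stationary policies are allowed. At every parameter value, either one policy is optimal for all nearby models and the optimality gap decays exponentially, or the local minimax gap has exact order $n^{-\rho/2}(\log n)^k$, with $\rho\ge1$ rational and $k\ge0$ an integer. We determine exactly which pairs $(\rho,k)$ occur. A single algorithm attains the optimal order at every parameter without knowing it. Optimizing the maximum likelihood twin can be polynomially slower, and so can optimizing it with an uncertainty penalty.

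## 1 Introduction

In many control problems the equations of the process are known, its constants are not, and every experiment is costly. Cell culture is a typical case: reaction rates follow Michaelis–Menten laws with dozens of unknown coefficients. These coefficients are calibrated from data, and a feeding policy is computed on the resulting digital twin. What matters is how much reward that policy loses on the physical system.

Zheng, Xie, Ryzhov and Choy (2025) formulated this problem for general nonlinear dynamics. Their Actor-Simulator algorithm experiments where an uncertainty function is large, and subtracts the same function from the reward when it optimizes the policy. They prove consistency for identifiable models under a stationarity assumption on the data. They also bound the optimality gap by the square root of a likelihood error, whose order they leave open. Even if that error has order $1/n$, the bound is $n^{-1/2}$. The true rate, and whether any method attains it, remained unknown.

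Two difficulties stand in the way. First, mechanistic models can be singular. If an enzyme is inactive, its affinity constant cannot be identified and the Fisher information degenerates. Second, the optimal value is a nonsmooth function of the parameters, defined by an infinite-dimensional fixed point equation. Existing fast rates rely on regularity or margin assumptions, and the assumed condition then dictates the rate.

We resolve both difficulties for analytic twins. The contributions are as follows.

1. We classify the optimal rates. At every parameter, the gap either decays exponentially or has local minimax order $n^{-\rho/2}(\log n)^k$ (Theorem 4). The possible pairs are $(1,0)$ and all $(\rho,k)$ with rational $\rho>1$ and integer $k\ge0$ (Theorem 5).
2. We show that one fixed policy is, up to a constant factor, the best hedge against model error at every small error level (Theorem 3). When the optimal policy is unique, the rate can be read from its advantage function (Corollary 1).
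3. We give an algorithm that attains the optimal order at all parameters from a single adaptively controlled trajectory.
4. We show that the policy optimization step decides the exponent. Any calibration rule with occasional random actions is good enough. In contrast, both the plug-in policy and the uncertainty-penalized policy can lose an arbitrarily large power of $n$ (Theorem 6).

Section 2 discusses earlier work, and Section 3 describes the problem and the algorithm. Section 4 analyzes the steps of the algorithm, and Section 5 derives the optimal rate. Section 6 gives examples, and Section 7 concludes. The appendices contain the proofs.

## 2 Related Work

We draw on four lines of research.

**Identification for Control.** Wagenmaker et al. (2021, 2023) obtain instance-optimal gaps of order $1/n$ for linearly parameterized systems. Lee et al. (2024) extend the upper bound to nonlinear parameterizations. They assume quantitative identifiability, nonsingular Fisher information, and smooth dependence of the optimal policy on the parameter. Higbee (2026) finds optimal two-wave designs for locally strongly concave objectives. These works describe leading constants under regularity conditions, whereas we find the order at every parameter. Musavi et al. (2024) show that random excitation identifies linearly parameterized analytic systems.

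**Fast Rates and Local Minimax Theory.** Gaps below $n^{-1/2}$ are known under action-gap, margin or growth conditions (Farahmand, 2011; Hu et al., 2021; Wang et al., 2026). There the exponents are hypotheses that define a class of problems. Here we prove that every instance has an exact exponent. Expressing a risk through a local modulus goes back to Donoho and Liu (1991), and to Chatterjee et al. (2016) in optimization. Finite sets of models with no common good action govern the finite decision problems of Park and Lee (2026). The closest classification result is Liu (2026), who derives rational exponents for adaptive linear-quadratic-Gaussian control from the semialgebraic Riccati equation. That argument is unavailable here, because the optimal value need not be semialgebraic, or even subanalytic (Section 6.1).

**Singular Models and Tame Geometry.** Our normal form for the likelihood is that of Watanabe (2009), and our likelihood ratio bounds follow the method of Ibragimov and Has'minskii (1981). The power-logarithm behavior of subanalytic integrals is due to Comte et al. (2000). Lemma 4 is a version up to constants that also handles suprema; Cluckers et al. (2018) treat suprema in the $p$-adic setting. The comparison of actions by Taylor coefficients is inspired by Blackwell (1962), and the comparison across scales by Campanato (1964).

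**Likelihood-Based Decisions.** Minimizing the largest likelihood-weighted loss was studied by Cattaneo (2013). We use this rule with the square root of the likelihood, and prove that it has the optimal rate at every instance.

## 3 Overview and Problem Description

Section 3.1 specifies the model. Section 3.2 defines the benchmark and states the algorithm.

### 3.1 Markov Decision Process Formulation

The twin has state space $\mathcal S$, action space $\mathcal A$, reward $r(s,a)$, discount factor $\gamma\in(0,1)$, initial density $\mu_0$, and transition density $\mu(s'\mid s,a;\beta)$ with $\beta\in\mathbb B$. The physical system corresponds to one unknown value of $\beta$. Densities refer to the uniform probability measure $ds$ on $\mathcal S$. Fix a probability measure $\nu$ with support $\mathcal A$. For a transition $y=(s,a,s')$, write $\mu(y;\beta)$ for its density and put $dy=ds\,\nu(da)\,ds'$.

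Let $\Pi_{\rm all}$ be the set of all stationary randomized policies. We identify a policy with the measure $\pi(ds,da)=\pi(da\mid s)\,ds$, so that $\Pi_{\rm all}$ is compact in the weak topology.

**Assumption 1.**

(a) $\mathcal S\subset\mathbb R^m$ and $\mathbb B\subset\mathbb R^d$ are compact boxes with nonempty interior. The set $\mathcal A$ is compact and semialgebraic, for example finite or a box. The density $\mu_0$ is continuous.

(b) $r$ and $\mu$ are real analytic on neighborhoods of their domains, and $\mu>0$.

(c) The policy class $\Pi$ is either $\Pi_{\rm all}$ or an analytic class $\{\pi_w\}$, with $w$ in a compact box. In the latter case, $\pi_w$ is deterministic and analytic in $(s,w)$, or has a $\nu$-density analytic in $(s,a,w)$.

Michaelis–Menten dynamics with nonvanishing denominators satisfy (b) when the Gaussian noise is conditioned to keep the state in $\mathcal S$. Maximal reaction rates may be zero, and parameters may be redundant.

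Let $J(\pi,\beta)$ be the expected discounted reward, and let $Q^\pi(s,a;\beta)$ and $V^\pi(s;\beta)$ be the value functions of $\pi$. The optimality gap is
$$L(\pi,\beta)=\max_{\pi'\in\Pi}J(\pi',\beta)-J(\pi,\beta).$$

### 3.2 General Framework for Calibration and Optimization

A *procedure* chooses $a_0,\dots,a_{n-1}$ by any randomized rule based on the past, observes $y_t=(s_t,a_t,s_{t+1})$, and returns $\hat\pi_n\in\Pi$. We compare models by the Hellinger pseudometric
$$D(\beta,\beta')^2=\int\Big(\sqrt{\mu(y;\beta)}-\sqrt{\mu(y;\beta')}\Big)^2dy .$$
Fix any $\beta^\star\in\mathbb B$, and put $D(\beta)=D(\beta,\beta^\star)$ and $B_\epsilon=\{\beta\in\mathbb B:D(\beta)\le\epsilon\}$. If $D\equiv0$, all models coincide and there is nothing to learn, so we exclude that case.

**Definition 1.** For $h>0$, the *local risk* of a procedure at $\beta^\star$ is
$$\mathcal R_n=\sup_{\beta\in B_{h/\sqrt n}}\mathbb E_\beta\,L(\hat\pi_n,\beta).$$
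The *local minimax risk* $\mathcal R_n^\star$ is its infimum over all procedures, including those that know $\beta^\star$.

In regular models this is the usual benchmark over neighborhoods of radius proportional to $n^{-1/2}$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when also $g\lesssim f$. Constants $c,C>0$ may depend on the twin, $\Pi$, $\beta^\star$, $h$ and the number $\eta$ below. They never depend on $n$, $\epsilon$ or the calibration rule.

> **Algorithm 1: Likelihood-weighted regret.**
>
> **Input:** a budget $n\ge2$, a number $\eta\in(0,1]$, and any calibration rule that proposes actions from past data.
>
> **(i) Digital Twin Calibration.** At each time $t<n$, draw $a_t$ from $\nu$ with probability $\eta$, and otherwise use the proposed action. Observe $s_{t+1}$.
>
> **(ii) Model Estimation.** Form the likelihood $\Lambda_n(b)=\prod_{t<n}\mu(y_t;b)$ for $b\in\mathbb B$.
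>
> **(iii) Policy Optimization.** Return
> $$\hat\pi_n\in\arg\min_{\pi\in\Pi}\ \max_{b\in\mathbb B}\ \sqrt{\Lambda_n(b)}\;L(\pi,b).\tag{1}$$

The calibration rule may be the Fisher information rule of the Actor-Simulator. Step (iii) uses only the twin and the data already collected. Since $L$ is continuous (Lemma 3), a measurable minimizer exists.

## 4 Likelihood-Weighted Regret: Algorithmic Overview

We record one property of each step for use in Section 5.

### 4.1 Model Estimation

The log-likelihood of a singular model is not approximately quadratic. The following normal form takes the place of that approximation; see Appendix A.

**Lemma 1** (after Watanabe, 2009). *There are finitely many maps $\phi:[0,1]^d\to\mathbb B$, called charts, that are analytic near the cube and whose images cover $\mathbb B$. Each has a multi-index $\kappa\in\mathbb N_0^d$ such that*
$$D(\phi(u))\asymp u^\kappa,\qquad \log\frac{\mu(y;\phi(u))}{\mu(y;\beta^\star)}=u^\kappa g(y,u),$$
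*where $g$ and each of its $u$-derivatives are bounded. In particular,*
$$\sup_y|\mu(y;\beta)-\mu(y;\beta^\star)|\lesssim D(\beta).\tag{2}$$

### 4.2 Digital Twin Calibration

No design separates models in $B_{h/\sqrt n}$, while step (i) separates models that are much farther apart. Under $\mathbb P_\beta$, write $W(b)=\Lambda_n(b)/\Lambda_n(\beta)$. Define the shells $T_j=\{b:j-1\le\sqrt n\,D(b)<j\}$ for $j\ge1$.

**Lemma 2.** *Let $\beta,\beta'\in B_{h/\sqrt n}$.*

*(a) For every procedure and every event $E$, $\ \mathbb P_{\beta'}(E)^2\le C\,\mathbb P_\beta(E)$.*

*(b) Under step (i), $\ \mathbb E_\beta W(b)^{3/4}\le e^{-cnD(b,\beta)^2}$ for every $b\in\mathbb B$.*

*(c) Under step (i), $\ \mathbb E_\beta\sup_{b\in T_j}\sqrt{W(b)}\le Ce^{-cj^2}$ for every $j\ge1$.*

### 4.3 Policy Optimization

Rule (1) competes with every fixed policy, including one chosen with knowledge of $\beta^\star$. Appendix B proves this together with Lemma 2.

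**Theorem 1.** *Under Assumption 1, the local risk of Algorithm 1 satisfies*
$$\mathcal R_n\le C\inf_{\pi\in\Pi}\ \sum_{j\ge1}e^{-cj^2}\sup_{b\in B_{j/\sqrt n}}L(\pi,b).$$

## 5 Convergence Analysis

Two questions remain. We need to know how the gap of a fixed policy grows with the model error, and whether policies that change with $n$ can do better. The starting point is that evaluating a policy is an analytic operation, although optimizing it is not.

**Lemma 3.** *(a) The functions $Q^\pi$, $\pi\in\Pi_{\rm all}$, are holomorphic and uniformly bounded on a common complex neighborhood of $\mathcal S\times\mathcal A\times\mathbb B$. For every $l$, the map $\pi\mapsto J(\pi,\cdot)$ is continuous into $C^l(\mathbb B)$. For an analytic class, $J(\pi_w,\beta)$ is analytic in $(w,\beta)$.*

*(b) If $\Pi=\Pi_{\rm all}$, then uniformly in $\pi$ and $\beta$,*
$$L(\pi,\beta)\asymp\int\Big[\max_{a'}Q^\pi(s,a';\beta)-Q^\pi(s,a;\beta)\Big]\pi(ds,da).\tag{3}$$

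For rational $\rho\ge0$ and integer $k\ge0$, put $\psi_{\rho,k}(\epsilon)=\epsilon^\rho\log^k(e+1/\epsilon)$.

**Definition 2.** An *arc* is an analytic map $\xi:[0,t_0]\to\mathbb B$ together with an integer $p\ge1$ such that $D(\xi(t))\le t^p$. A bounded function $f\ge0$ on $\mathbb B$ has *order* $(\rho,k)$ if, for small $\epsilon$ and $t$,
$$\sup_{B_\epsilon}f\lesssim\psi_{\rho,k}(\epsilon)\quad\text{and}\quad f(\xi(t))\gtrsim\psi_{\rho,k}(t^p)\ \text{ along some arc}.$$
It is *locally zero* if it vanishes on $B_\epsilon$ for some $\epsilon>0$.

The next result holds for every policy, even one that is merely measurable. Appendix C proves it together with Lemma 3.

**Theorem 2.** *Under Assumption 1, for every $\pi\in\Pi$, the function $L(\pi,\cdot)$ is locally zero or has an order.*

One might expect that the best hedge against an error of size $\epsilon$ must depend on $\epsilon$. Up to a constant factor it does not, and a bounded number of models certifies this. The proof is in Appendix D.

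**Theorem 3.** *Let Assumption 1 hold, and suppose that no policy has a locally zero gap. Then there are a policy $\pi^\circ\in\Pi$, a pair $(\rho,k)$, an integer $N$, and sets $E_\epsilon\subset B_\epsilon$ of at most $N$ points such that, as $\epsilon\downarrow0$,*
$$\min_{\pi\in\Pi}\max_{\beta\in E_\epsilon}L(\pi,\beta)\ \asymp\ \sup_{\beta\in B_\epsilon}L(\pi^\circ,\beta)\ \asymp\ \psi_{\rho,k}(\epsilon).$$

The policy $\pi^\circ$ gives an upper bound through Theorem 1. The sets $E_\epsilon$ give a matching lower bound through Lemma 2. This yields our main result, proved in Appendix E.

**Theorem 4.** *Let Assumption 1 hold. At every $\beta^\star\in\mathbb B$, exactly one of the following is true.*

*(i) Some policy is optimal throughout a ball $B_\epsilon$ with $\epsilon>0$. In this case Algorithm 1 has $\mathcal R_n\le Ce^{-cn}$ for every $h>0$.*

*(ii) There are a rational $\rho\ge1$ and an integer $k\ge0$, with $k=0$ if $\rho=1$, such that for every $h>0$ and all large $n$,*
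$$c\,n^{-\rho/2}(\log n)^k\ \le\ \mathcal R_n^\star\ \le\ \mathcal R_n\ \le\ C\,n^{-\rho/2}(\log n)^k,$$
*where $\mathcal R_n$ is the local risk of Algorithm 1. The lower bound holds even for procedures that may choose the state before every experiment.*

**Corollary 1.** *In case (ii), suppose that the optimal policy $\pi^\star$ at $\beta^\star$ is unique up to null sets of states. Then $\rho>1$ and $\psi_{\rho,k}(\epsilon)\asymp\sup_{B_\epsilon}L(\pi^\star,\cdot)$. For $\Pi=\Pi_{\rm all}$, this reads*
$$\psi_{\rho,k}(\epsilon)\asymp\sup_{\beta\in B_\epsilon}\int\Big[\max_aQ^{\pi^\star}(s,a;\beta)-V^{\pi^\star}(s;\beta)\Big]ds.\tag{4}$$

Thus uniqueness alone gives a polynomial improvement on $n^{-1/2}$. Formula (4) requires solving the control problem only at $\beta^\star$.

**Remark 1.** Margin exponents are a special case. In (4), let $\mathcal A=\{0,1\}$, let $\beta^\star$ be interior, and suppose $D(\beta)\asymp|\beta-\beta^\star|$. Write $\Delta(s;\beta)$ for the difference of the two action values of $\pi^\star$. Suppose that $\nabla_\beta\Delta(s;\beta^\star)\neq0$ wherever $\Delta(s;\beta^\star)=0$. The integrand is at most $C\epsilon\,\mathbf 1\{|\Delta(s;\beta^\star)|\le C\epsilon\}$. Its sum over the $2d$ points $\beta^\star\pm c\epsilon e_i$ is at least $c'\epsilon\,\mathbf 1\{|\Delta(s;\beta^\star)|\le c'\epsilon\}$. Hence $\psi_{\rho,k}(\epsilon)\asymp\epsilon\operatorname{vol}\{s:|\Delta(s;\beta^\star)|\le\epsilon\}$.

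## 6 Examples

The examples below satisfy Assumption 1 with $\Pi=\Pi_{\rm all}$. Their constructions and proofs are in Appendix F.

### 6.1 Every Rate Occurs

**Theorem 5.** *Case (i) of Theorem 4 occurs, and so does every pair $(\rho,k)$ allowed in case (ii). Two actions and one identifiable scalar parameter suffice.*

When $k\ge1$, the optimal value differs from the analytic function $J(\pi^\circ,\cdot)$ by a term of power-logarithm size. It is therefore not subanalytic.

### 6.2 Plug-in and Penalized Policies

Let $\hat\beta_n$ be a maximum likelihood estimate. The *plug-in policy* maximizes $J(\cdot,\hat\beta_n)$. The *penalized policy* of Zheng et al. (2025) does the same after replacing $r$ by $r-\lambda u$, where $\lambda>0$. We use the exact uncertainty function from their convergence analysis,
$$u(s,a)^2=2\Big(1+\log\mathbb E_{\hat\beta_n}\big[e^{V(s')^2}\mid s,a\big]\Big)\,D_{KL}\big(\mu(\cdot\mid s,a;\beta^\star)\,\|\,\mu(\cdot\mid s,a;\hat\beta_n)\big),$$
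where $V$ is the physical value function of the previous policy. We start the iteration from a constant action.

**Theorem 6.** *Let $q\ge2$ be an integer, and collect data by step (i) with any calibration rule.*

*(a) There are a twin and a parameter $\beta^\star$ at which Algorithm 1 has local risk $O(n^{-q/2})$, while the plug-in policy has local risk at least $cn^{-1/2}$.*

*(b) There are a twin and a parameter $\beta^\star$ at which Algorithm 1 has zero gap, while the penalized policy has expected gap at least $cn^{-q/(2q-2)}$.*

Example (a) imitates a nearly inactive enzyme: the plug-in policy tunes itself to an affinity constant that the data cannot determine. In (b), the penalty gives up reward to avoid uncertainty that is irrelevant to the decision.

## 7 Conclusions

For analytic twins, the optimal rate of policy learning is exponential or a rational power times an integer power of the logarithm. It is determined by the sensitivity of one policy, and likelihood-weighted regret attains it everywhere. Targeted experiments can improve the constant, but they cannot improve the order over random actions. The choice of policy optimization step can change the order by any power of $n$.

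Our constants are not explicit and may be large, so the results do not describe very small budgets. We also give no running time for (1). Compactness and positivity of the transition density are used throughout, and unbounded states and degenerate noise remain open.

## Appendix A. Proof of Lemma 1

### A.1 Supporting Results

*Resolution of singularities* (Hironaka; see Bierstone and Milman, 1988, Section 4). Let finitely many analytic functions, none identically zero, be given on a connected open subset of $\mathbb R^d$. There is a proper surjective analytic map onto this set from a $d$-dimensional manifold with the following property. Near every point, in suitable coordinates, each pulled-back function is a monomial times a nonvanishing function.

*Division.* Let $F$ be smooth on $[0,1]^d$. Suppose $\partial_i^lF=0$ on $\{u_i=0\}$ for all $i$ and all $l<\alpha_i$. Taylor's formula with integral remainder, applied to one variable at a time, gives
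$$F=u^\alpha\tilde F,\qquad\|\tilde F\|_{C^l}\le C_{l,\alpha}\|F\|_{C^{l+|\alpha|}}\quad(l\ge0).\tag{5}$$

### A.2 Proof of the Main Result

The function $D^2$ is analytic and nonnegative near $\mathbb B$. Resolve it together with the affine functions that define the faces of $\mathbb B$. Cover the compact preimage of $\mathbb B$ by finitely many coordinate cubes, and cut these into closed orthants. Each face function has a constant sign inside each orthant. Keep the orthants that map into $\mathbb B$, and rescale them to $[0,1]^d$. Their images cover the interior of $\mathbb B$, and hence all of $\mathbb B$ by compactness. The exponents of $D^2$ are even because $D^2\ge0$. Thus $D\circ\phi\asymp u^\kappa$.

Let $F(y,u)=\log[\mu(y;\phi(u))/\mu(y;\beta^\star)]$. Since $\mu$ is bounded above and away from zero, $\|F(\cdot,u)\|_{L^2(dy)}\asymp u^\kappa$. Expanding in $u_i$ shows that, for $l<\kappa_i$ and $u_i=0$, the function $\partial_i^lF(\cdot,u)$ vanishes in $L^2(dy)$. It is continuous and $dy$ has full support, so it vanishes for every $y$. Now (5) gives the factorization, and (2) follows. ∎

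## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 2

Write $\mu_b=\mu(\cdot\mid s,a;b)$.

(a) By (2), $\int\mu_{\beta'}^2/\mu_\beta\,ds'\le1+C/n$ for all $(s,a)$. Successive conditioning gives $\mathbb E_\beta W(\beta')^2\le e^C$, and the Cauchy–Schwarz inequality gives the claim. This argument also allows the procedure to choose the states.

(b) Let $\tilde\mu=\mu_b^{3/4}\mu_\beta^{1/4}$ and $H(s,a)=\int(\sqrt{\mu_b}-\sqrt{\mu_\beta})^2ds'$. Then $\tilde\mu\ge\min\mu$, and
$$\int\tilde\mu\,ds'\le\Big(\int\sqrt{\mu_b\mu_\beta}\,ds'\Big)^{1/2}\le1-\tfrac14H(s,a).$$
Condition on the history through $a_t$. Whatever $s_{t+1}$ is, the law of $a_{t+1}$ dominates $\eta\nu$. The product of the factors of $W(b)^{3/4}$ at times $t$ and $t+1$ therefore has conditional mean at most
$$1-\tfrac14\eta\min\mu\int H(s,a)\,ds\,\nu(da)=1-cD(b,\beta)^2 .$$
Apply this to $\lfloor n/2\rfloor$ consecutive pairs. A remaining factor has conditional mean at most one.

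(c) Fix a chart, and define
$$M(u)=n^{-1/2}\sum_{t<n}\big\{g(y_t,u)-\mathbb E_\beta[g(y_t,u)\mid s_t,a_t]\big\}.$$
Each derivative of $M$ is a normalized martingale with bounded increments. Let $\Xi$ be the largest value of $\|M\|_{C^1}$ over the charts. By the Burkholder inequality and the Sobolev embedding $H^{d+1}\subset C^1$, every moment of $\Xi$ is bounded uniformly in $n$, $\beta$ and the calibration rule.

Take $b=\phi(u)$ and $b'=\phi(u')$ in $T_j$. Put $\tau=\sqrt n\,u^\kappa$, $\tau'=\sqrt n\,u'^\kappa$ and $\omega=|\tau-\tau'|+j|u-u'|$. All three are $O(j)$. Lemma 1 gives
$$\|\log(\mu_b/\mu_{b'})\|_\infty\lesssim\omega/\sqrt n,\qquad\|\mu_\beta-\mu_b\|_\infty\lesssim j/\sqrt n .$$
Hence, for all $(s,a)$,
$$\Big|\int\mu_\beta\log\frac{\mu_b}{\mu_{b'}}\Big|\le\Big|\int(\mu_\beta-\mu_b)\log\frac{\mu_b}{\mu_{b'}}\Big|+D_{KL}(\mu_b\|\mu_{b'})\lesssim\frac{j\omega}{n}.$$
The difference $\log W(b)-\log W(b')$ is $\tau M(u)-\tau'M(u')$ plus $n$ integrals of this kind. Therefore
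$$|\log W(b)-\log W(b')|\lesssim(\Xi+j)\,\omega .$$

For $i\ge1$, choose in each chart a deterministic net of $\phi^{-1}(T_j)$ with mesh $1/(i+j)$ in the metric $\omega$. The images form a set $N_{ij}\subset T_j$ with $|N_{ij}|\lesssim[j(i+j)]^{d+1}$. On the event $i-1\le\Xi<i$, we have $\sup_{T_j}\sqrt W\lesssim\sum_{b\in N_{ij}}\sqrt{W(b)}$. Hölder's inequality gives
$$\mathbb E_\beta\sup_{T_j}\sqrt W\lesssim\sum_{i\ge1}|N_{ij}|\;\mathbb P_\beta(\Xi\ge i-1)^{1/3}\,\sup_{b\in T_j}\big(\mathbb E_\beta W(b)^{3/4}\big)^{2/3}.$$
On $T_j$ we have $\sqrt n\,D(b,\beta)\ge j-1-h$. By (b) and the moment bounds on $\Xi$, the right side is at most $Cj^{2d+2}e^{-c(j-1-h)_+^2}$. Adjusting the constants proves (c). ∎

### B.2 Proof of the Main Result

Fix $\pi\in\Pi$ and $\beta\in B_{h/\sqrt n}$. Since $W(\beta)=1$, rule (1) gives
$$L(\hat\pi_n,\beta)\le\max_b\sqrt{W(b)}\,L(\hat\pi_n,b)\le\max_b\sqrt{W(b)}\,L(\pi,b)\le\sum_{j\ge1}\sup_{T_j}\sqrt W\ \sup_{B_{j/\sqrt n}}L(\pi,\cdot).$$
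Take expectations and apply Lemma 2(c). ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof of Lemma 3

(a) With $x_i=(s_i,a_i)$,
$$Q^\pi(x_0;\beta)=\sum_{t\ge0}\gamma^t\int r(x_t)\prod_{i=1}^t\mu(s_i\mid x_{i-1};\beta)\,\pi(dx_1)\cdots\pi(dx_t).$$
On a small complex neighborhood, $\int|\mu(s'\mid x;\beta)|\,ds'\le\gamma^{-1/2}$. There the $t$-th term is holomorphic and $O(\gamma^{t/2})$, uniformly in $\pi$. The same holds for $J(\pi,\beta)=\int Q^\pi\mu_0\,d\pi$. Each term of $J$ integrates a continuous function against a power of $\pi$, so it is weakly continuous in $\pi$. Bounded pointwise convergence of holomorphic functions implies locally uniform convergence of all derivatives, which proves continuity into $C^l$. For an analytic class, the same series converges for complex $w$ near the box.

(b) Let $d^{\pi'}$ be the normalized discounted state density of $\pi'$. The performance difference identity (Kakade and Langford, 2002) states that
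$$J(\pi',\beta)-J(\pi,\beta)=\frac1{1-\gamma}\int d^{\pi'}(s)\,\big[Q^\pi(s,a;\beta)-V^\pi(s;\beta)\big]\,\pi'(ds,da).$$
We have $\gamma\min\mu\le d^{\pi'}\le\max\mu+\max\mu_0$. The bracket is at most $\max_aQ^\pi-V^\pi$, which is nonnegative. Equality holds when $\pi'$ is greedy for $Q^\pi$. This gives both bounds in (3). ∎

### C.2 Supporting Lemma

"Subanalytic" means globally subanalytic. This class contains analytic functions restricted to compact semialgebraic sets. We use the following published facts; for the first two, see van den Dries and Miller (1996).

* The class is closed under first-order definitions and admits cell decomposition. Every subanalytic family of nonempty sets has a subanalytic selection.
* As $\epsilon\downarrow0$, a subanalytic function of $\epsilon$ is eventually zero or asymptotic to $c\epsilon^q$ with $c\ne0$ and $q\in\mathbb Q$. If bounded, it is an analytic function of $\epsilon^{1/p}$ for some integer $p\ge1$.
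* *Preparation* (Parusiński; Lion and Rolin; see van den Dries and Speissegger, 2002, Theorem 2.1). Given finitely many subanalytic functions of $(x,v)\in\mathbb R^l\times\mathbb R$, their domain splits into finitely many subanalytic pieces with the following property. On each piece there is one subanalytic $\theta(x)$, whose graph avoids the piece, such that each function equals $a(x)|v-\theta(x)|^q$ times a factor in $[1/2,3/2]$. Here $a$ is subanalytic and $q\in\mathbb Q$.
* The ring of germs of analytic functions along a compact semialgebraic set is Noetherian (Frisch, 1967).

**Lemma 4.** *If $\delta\ge0$ is bounded and subanalytic on $\mathcal S\times\mathbb B$, then $f(\beta)=\int\delta(s,\beta)\,ds$ is locally zero or has an order.*

*Proof.* Call a function *tame* if it is within constant factors of a finite sum $\sum_ig_i\prod_j\log\chi_{ij}$, where $g_i\ge0$ and $\chi_{ij}\ge2$ are subanalytic. Tameness is preserved by subanalytic substitutions and by gluing over finitely many subanalytic pieces. Let $G(x,v)$ be bounded and tame on a subanalytic set on which the scalar $v$ is bounded. We claim:

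1. $\int G(x,v)\,dv$ is tame.
2. There are finitely many subanalytic selections $v_l(x)$ with $\sup_vG(x,v)\asymp\sum_lG(x,v_l(x))$.

Prepare all $g_i$ and $\chi_{ij}$, and refine the pieces into cells. It suffices to treat one cell, since a selection defined over part of the base can be extended by any fixed selection. Cells that are graphs are immediate. On the others we may assume that $z=|v-\theta(x)|$ is a coordinate with range $(z_-(x),z_+(x))$. Split the base according to whether $z_+\le4z_-$, $0<4z_-<z_+$, or $z_-=0$.

In the first case, $G$ is comparable to its value at the midpoint of the fiber, and both claims follow.

In the other cases, consider a factor $\chi\asymp a(x)z^q$. Since $\chi\ge2$, additive constants in $\log\chi$ can be absorbed, and
$$\log\chi\asymp\begin{cases}\log\chi|_{z=z_+/2}+\log(2z_+/z),&q<0,\\ \log\chi|_{z=z_+/2},&q=0,\\ \log\chi|_{z=2z_-}+\log(2z/z_-),&q>0.\end{cases}$$
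The case $q>0$ forces $z_->0$. Thus $G$ is comparable to a finite sum of nonnegative terms
$$G_0(x)\,z^q\log^i(2z/z_-)\log^j(2z_+/z),$$
with $G_0$ tame.

If $z_-=0$, then $i=0$, and boundedness forces $q>0$ or $q=j=0$ in every nonzero term. The integral of such a term is comparable to $G_0z_+^{q+1}$. Its supremum is comparable to its value at $z_+/2$.

If $z_->0$, put $\ell=\log(z_+/z_-)$. The integral is comparable to
$$G_0z_+^{q+1}\ell^{\,i}\ \ (q>-1),\qquad G_0\ell^{\,i+j+1}\ \ (q=-1),\qquad G_0z_-^{q+1}\ell^{\,j}\ \ (q<-1).$$
The supremum is comparable to the value at $z_+/2$ if $q>0$, at $\sqrt{z_-z_+}$ if $q=0$, and at $2z_-$ if $q<0$. This proves both claims.

Applying claim 1 to each coordinate of $s$ shows that $f$ is tame. Next apply claim 2 to each coordinate of $\beta$ on the subanalytic set $\{(\epsilon,\beta):0<\epsilon<1,\ \beta\in B_\epsilon\}$. This gives finitely many subanalytic curves $\beta_l(\epsilon)\in B_\epsilon$ with
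$$\sup_{B_\epsilon}f\asymp\sum_lf(\beta_l(\epsilon)).$$
Each summand is a bounded tame function of $\epsilon$, so it is eventually zero or comparable to some $\psi_{\rho,k}$. Unless all are eventually zero, take a dominant one. For suitable $p$, the map $\xi(t)=\beta_l(t^p)$ is the required arc. ∎

### C.3 Proof of the Main Result

For an analytic class, $L(\pi,\cdot)$ is subanalytic by Lemma 3(a), and Lemma 4 applies directly.

Now let $\Pi=\Pi_{\rm all}$. Fix $\pi$, and write
$$Q=Q^\pi,\qquad\delta(s,a,\beta)=\max_{a'}Q(s,a';\beta)-Q(s,a;\beta).$$
By (3), it suffices to study $f(\beta)=\int\delta\,d\pi$. The function $\delta$ is subanalytic, but $\pi$ need not be. We will replace $\pi$ in this integral by a subanalytic policy, keeping $Q$ fixed.

*Step 1: levels.* Take a chart $\phi$ and an index $i$ with $\kappa_i>0$. For $(s,a,a')$, put
$$F(u)=Q(s,a';\phi(u))-Q(s,a;\phi(u)),\qquad F_l=\partial_i^lF\big|_{u_i=0}.$$
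Each $F_l$ is a function on the face $\{u_i=0\}$. Say that $(s,a)$ is *beaten at level* $l/\kappa_i$ if, for some $a'$, the functions $F_0,\dots,F_{l-1}$ vanish identically and $F_l$ is positive somewhere. For each $(\phi,i,l)$ this defines a subanalytic set. Only finitely many triples have a level below any given bound.

Let $q^\star$ be the smallest level at which a set of positive $\pi$-measure is beaten. Put $q^\star=\infty$ if there is no such level.

*Step 2: replacement.* For finite $q$ with $0\le q\le q^\star$, let $Z_q$ be the set of pairs that are not beaten at any level below $q$. It is subanalytic, and $\pi(Z_q)=1$.

Suppose $(s,a)$ and $(s,a')$ both lie in $Z_q$. By induction on $l$, we have $F_l\equiv0$ for all $l<q\kappa_i$. Indeed, the first nonzero $F_l$ would show that one of the two actions beats the other. By (5), Lemma 3(a) and Lemma 1,
$$|Q(s,a';\beta)-Q(s,a;\beta)|\le C_qD(\beta)^q,$$
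uniformly in these pairs and in $\beta$.

Choose a subanalytic function $a_q(s)$ with $(s,a_q(s))\in Z_q$ whenever that is possible, which is the case for almost every $s$. Put $f_q(\beta)=\int\delta(s,a_q(s),\beta)\,ds$. Then
$$|f-f_q|\le C_qD^q,\tag{6}$$
and Lemma 4 applies to $f_q$.

*Step 3: the case $q^\star=\infty$.* Fix $(\phi,i)$. The values of all the $F_l$ at all points of the face are analytic functions of $(s,a,a')$. By Frisch's theorem, finitely many of them generate the same ideal. So for large $q$, the conditions $F_l\equiv0$ for $l<q\kappa_i$ imply $F_l\equiv0$ for every $l$, and hence $F\equiv0$.

For such $q$, we get $f=f_q$ on the image of every chart with $\kappa\neq0$. These images cover $B_\epsilon$ for small $\epsilon$. The conclusion follows from Lemma 4.

*Step 4: the case $q^\star<\infty$.* Take $q=q^\star$. If $f_q$ has an order $(\rho,k)$ with $\psi_{\rho,k}(\epsilon)/\epsilon^q\to\infty$, then (6) shows that $f$ has the same order along the same arc.

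Otherwise, Lemma 4 and (6) give $\sup_{B_\epsilon}f\lesssim\epsilon^q$. Choose $(\phi,i,l)$ with $l=q\kappa_i$ whose beaten set has positive $\pi$-measure. A continuous function that is positive somewhere on the face is positive at a rational point. Hence one rational point $u^0$ of the face serves for a set of pairs $(s,a)$ of positive $\pi$-measure.

For small $c>0$, the map $\xi(t)=\phi(u^0+cte_i)$ is an arc with $p=\kappa_i$. On that set of pairs,
$$\liminf_{t\downarrow0}\,t^{-l}\delta(s,a,\xi(t))>0.$$
Since $\delta\ge0$, Fatou's lemma gives $f(\xi(t))\gtrsim t^l=(t^p)^q$. Thus $f$ has order $(q,0)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Supporting Lemma

**Lemma 5.** *Suppose that $L(\pi_0,\cdot)$ has order $(\rho,k)$, with arc $(\xi,p)$. There are a neighborhood $U$ of $\pi_0$ in $\Pi$, a finite set $\Theta\subset(0,1]$ and constants $c,t_1>0$ such that*
$$\max_{\theta\in\Theta}L(\pi,\xi(\theta t))\ge c\,\psi_{\rho,k}(t^p)\qquad\text{for all }\pi\in U,\ 0<t\le t_1 .$$

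*Proof.* Put $\alpha=p\rho$ and $f(t)=L(\pi_0,\xi(t))$, so that $f(t)\asymp t^\alpha\log^k(1/t)$. For another policy $\pi$, define
$$G(t)=J(\pi,\xi(t))-J(\pi_0,\xi(t))=f(t)-L(\pi,\xi(t)).$$
The optimal value cancels in this difference, so $G$ is smooth. Let $l=\lceil\alpha\rceil$. Given $\zeta>0$, Lemma 3(a) provides a neighborhood $U$ on which $\sup|G^{(l)}|\le\zeta$. If $\alpha=0$, then $k=0$, and the claim holds with $\Theta=\{1\}$ and small $\zeta$.

Let $\alpha>0$. For $\sigma\in(0,1)$, put $\theta_i=i\sigma/l$ and $\Theta=\{\theta_1,\dots,\theta_l,1\}$. Interpolate $G$ at the $l$ nodes $\theta_it$ by a polynomial of degree at most $l-1$, and evaluate at $t$. Lagrange's formula with remainder gives
$$|G(t)|\le C\sigma^{1-l}\max_i|G(\theta_it)|+\zeta t^l .$$
For $t\le t_1(\sigma)$, we have $f(\theta_it)\le C\sigma^\alpha f(t)$ and $t^l\le Cf(t)$, with $C$ independent of $\sigma$. Let $X$ be the maximum in the statement. Then $G(t)\ge f(t)-X$ and $|G(\theta_it)|\le f(\theta_it)+X$, so
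$$f(t)-X\le C\sigma^{\alpha+1-l}f(t)+C\sigma^{1-l}X+C\zeta f(t).$$
Since $\alpha+1-l>0$, we can choose $\sigma$ and $\zeta$ so that both coefficients of $f(t)$ on the right are at most $1/4$. It follows that $X\ge cf(t)$. ∎

### D.2 Proof of the Main Result

By Theorem 2 and the hypothesis, the gap of every policy has an order. The class $\Pi$ is compact, so finitely many neighborhoods from Lemma 5 cover it. Index their centers, orders, arcs and finite sets by $i$. Among the finitely many functions $\psi_{\rho_i,k_i}$, let $\psi_{\rho,k}$ be the smallest near zero, and let $\pi^\circ$ be the corresponding center. Put
$$E_\epsilon=\bigcup_i\big\{\xi_i(\theta\epsilon^{1/p_i}):\theta\in\Theta_i\big\}\subset B_\epsilon .$$
Every policy lies in one of the neighborhoods. Therefore, for small $\epsilon$,
$$\psi_{\rho,k}(\epsilon)\lesssim\min_{\pi\in\Pi}\max_{E_\epsilon}L(\pi,\cdot)\le\sup_{B_\epsilon}L(\pi^\circ,\cdot)\lesssim\psi_{\rho,k}(\epsilon).\qquad∎$$

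## Appendix E. Proof of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4

Suppose first that some policy has zero gap on $B_{\epsilon_0}$. Use it in Theorem 1. Only the terms with $j>\epsilon_0\sqrt n$ remain, so $\mathcal R_n\le Ce^{-cn}$. Also $\mathcal R_n^\star=0$ for large $n$, which excludes (ii).

Otherwise, take $\pi^\circ$, $E_\epsilon$, $N$ and $\psi=\psi_{\rho,k}$ from Theorem 3.

*Range of the exponents.* By (2), the laws of the first $t$ transitions under $\beta$ and $\beta^\star$ differ by $O(tD(\beta))$ in total variation. Hence
$$\sup_\pi|J(\pi,\beta)-J(\pi,\beta^\star)|\lesssim D(\beta).\tag{7}$$
A policy that is optimal at $\beta^\star$ thus has gap $O(\epsilon)$ on $B_\epsilon$. Theorem 3 gives $\psi(\epsilon)\lesssim\epsilon$. So $\rho\ge1$, and $k=0$ if $\rho=1$.

*Upper bound.* Since $L$ is bounded, the inequality $\sup_{B_\epsilon}L(\pi^\circ,\cdot)\lesssim\psi(\epsilon)$ extends to all $\epsilon>0$. Also $\psi(j\epsilon)\le j^\rho\psi(\epsilon)$ for $j\ge1$. Theorem 1 gives
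$$\mathcal R_n\lesssim\psi(n^{-1/2})\sum_{j\ge1}j^\rho e^{-cj^2}\lesssim n^{-\rho/2}(\log n)^k .$$

*Lower bound.* Consider any procedure, and put $\epsilon=h/\sqrt n$. By Theorem 3, the events $\{L(\hat\pi_n,\beta)\ge c\psi(\epsilon)\}$, $\beta\in E_\epsilon$, cover the sample space. For some $\beta\in E_\epsilon$, the corresponding event has $\mathbb P_{\beta^\star}$-probability at least $1/N$. By Lemma 2(a), it has $\mathbb P_\beta$-probability at least $1/(CN^2)$. Hence $\mathbb E_\beta L(\hat\pi_n,\beta)\gtrsim\psi(h/\sqrt n)$. ∎

### E.2 Proof of Corollary 1

Since $\rho\ge1$, the policy $\pi^\circ$ is optimal at $\beta^\star$, so $\pi^\circ=\pi^\star$. Theorem 3 and (3) give the two formulas.

It remains to show that $\rho>1$. Let $\pi_\beta$ be optimal at $\beta$, and put $G=J(\pi_\beta,\cdot)-J(\pi^\star,\cdot)$. By (7), compactness and uniqueness, $\pi_\beta\to\pi^\star$ as $D(\beta)\to0$. Thus $\|G\|_{C^l}\to0$ for every $l$.

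By (7), $G\circ\phi-G(\beta^\star)$ is $O(u^\kappa)$ in each chart, so (5) applies with $\alpha=\kappa$. Since $G(\beta^\star)\le0$, for a fixed $l$ we obtain
$$L(\pi^\star,\beta)\le G(\beta)-G(\beta^\star)\le C\|G\|_{C^l}D(\beta)=o(D(\beta)).$$
This rules out $\rho=1$. ∎

## Appendix F. Proofs of Theorems 5 and 6

### F.1 Supporting Construction

Let $F(x,a,\beta)$ be a polynomial, where $x$ ranges over a unit cube and may be absent. Choose $\theta>0$ with $\theta|F|\le1/2$. Take states $s=(x,z)$ with $z\in[-1,1]$, and set
$$r=1+z,\qquad\mu_0=1,\qquad\mu\big((x',z')\mid s,a;\beta\big)=1+\theta z'F(x,a,\beta).$$
Under every policy, $x_t$ is uniform, the state density lies in $[1/2,3/2]$, and $\mathbb E[z_{t+1}\mid s_t,a_t]=\theta F(x_t,a_t,\beta)/3$. Therefore
$$L(\pi,\beta)\asymp\int\Big[\max_{a'}F(x,a',\beta)-F(x,a,\beta)\Big]d\pi,\qquad D(\beta,\beta')\asymp\|F(\cdot,\beta)-F(\cdot,\beta')\|_{L^2}.$$

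### F.2 Proof of Theorem 5

Let $\mathcal A=\{0,1\}$, $\mathbb B=[-1,1]$ and $\beta^\star=0$. The choice $F=a(\beta-2)$ gives case (i). The choice $F=a\beta$ gives $(1,0)$, because every policy has a gap of order $\epsilon$ at one of the points $\pm\epsilon$.

For the other pairs, let $w=x_1\cdots x_{k+1}$, which has density $\log^k(1/w)/k!$ on $(0,1)$. Take $F=a(\beta w^p-w^q)$ with integers $0\le p<q$. Then $D(\beta,\beta')\asymp|\beta-\beta'|$, and $a\equiv0$ is the unique optimal policy at $0$. Its gap vanishes for $\beta\le0$. For small $\beta>0$ it is comparable to
$$\int_0^1(\beta w^p-w^q)_+\log^k(1/w)\,dw\asymp\beta^{(q+1)/(q-p)}\log^k(1/\beta).$$
Corollary 1 gives the pair $\big((q+1)/(q-p),\,k\big)$. Every rational number above $1$ has the form $(q+1)/(q-p)$. ∎

### F.3 Proof of Theorem 6

(a) Use Section F.1 with $\beta=(v,K)\in[0,1]^2$, $\beta^\star=(0,0)$, $a=(a_1,a_2)\in[0,1]\times\{0,1\}$, and
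$$F=a_2\big[v^q-v(a_1-K)^2\big].$$
The coefficient of $a_2a_1^2$ is $-v$, and all other coefficients are $O(v)$. So $D(\beta)\asymp v$. A policy with $a_2=0$ has gap $O(v^q)$, and Theorem 1 gives $\mathcal R_n=O(n^{-q/2})$ for Algorithm 1.

Write $\hat\beta_n=(\hat v,\hat K)$. If $\hat v>0$, the plug-in policy plays $(\hat K,1)$, and its gap at $(v,K)$ is comparable to $v(\hat K-K)^2$. Take $v=c_0/\sqrt n$, with $c_0$ so small that $\beta_0=(v,0)$ and $\beta_1=(v,1)$ lie in $B_{h/\sqrt n}$.

Under $\mathbb P_{\beta_0}$, the event $\hat v=0$ implies $W(\beta^\star)\ge1$. By Markov's inequality and Lemma 2(b), this has probability at most $1-c_1$ for some $c_1>0$. So one of the events
$$\{\hat v>0,\ \hat K\ge1/2\},\qquad\{\hat v>0,\ \hat K<1/2\}$$
has $\mathbb P_{\beta_0}$-probability at least $c_1/2$. In the first case the risk at $\beta_0$ is at least $cv$. In the second, Lemma 2(a) shows that the risk at $\beta_1$ is at least $cv$.

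(b) Let $\mathcal S=[-1,1]$, $\mathcal A=[0,1]$, $\mathbb B=[-1/4,1/4]$ and $\beta^\star=0$. Set
$$\mu_0=1,\qquad\mu(s'\mid s,a;\beta)=1+\beta(2-a)s',\qquad r=1-a^q .$$
The action $0$ is optimal for every $\beta$. The minimum in (1) is therefore zero, and Algorithm 1 has zero gap.

Suppose the previous policy is a constant action. Then $V$ is constant, and
$$u(s,a)=\omega\,\chi\big(|\hat\beta_n|(2-a)\big),\qquad\chi(z)^2=\sum_{j\ge1}\frac{z^{2j}}{2j(2j+1)},$$
where $\omega\ge\sqrt2$ does not depend on $(s,a)$. On $[0,1/2]$, the function $\chi$ is the Euclidean norm of a vector of nonnegative convex functions. It is therefore convex, and $\chi'\ge\chi'(0)=1/\sqrt6$.

The penalized reward is thus strictly concave in $a$ and independent of $s$. By induction, every penalized policy is a constant action $\hat a$. The first-order condition gives either $\hat a=1$ or $q\hat a^{q-1}\ge\lambda|\hat\beta_n|/\sqrt3$. In both cases its gap satisfies
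$$\frac{\hat a^q}{1-\gamma}\gtrsim|\hat\beta_n|^{q/(q-1)}.$$

The score at $0$ is $S=\sum_{t<n}(2-a_t)s_{t+1}$. The second derivative of the log-likelihood lies in $[-16n,0]$, and $|S|\le2n$. Hence $|\hat\beta_n|\ge|S|/(16n)$. Under $\beta^\star$, the score is a martingale with bounded increments, with $\mathbb ES^2\ge n/3$ and $\mathbb ES^4\lesssim n^2$. Hölder's inequality gives $\mathbb E|S|\gtrsim\sqrt n$. Jensen's inequality then gives an expected gap of at least $cn^{-q/(2q-2)}$. ∎
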